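# Splitting-midpoint method for zeros of the sum of two accretive operators without uniform convexity and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the splitting-midpoint algorithm of Wei and Shi for zeros of $A+B$, where $A$ is $m$-accretive and $I-\rho B$ is nonexpansive. We prove strong convergence in every uniformly smooth Banach space, without convexity of the norm, weak continuity of the duality mapping, or bounded variation of the parameters. For step sizes $r_n\in[\varepsilon,\rho]$, we obtain necessary and sufficient conditions on the other parameters and on the error bounds. If the relaxation parameters satisfy $\sup\alpha_n<1$, the step sizes may vanish irregularly, and we determine the orders of magnitude of the viscosity weights that guarantee convergence. The main tool is a residual estimate of order $(\sum(1-\alpha_j)r_j^2)^{-1/2}$, valid in every Banach space when $r_j$ or $1-\alpha_j$ is bounded away from zero. In Hilbert spaces the admissible range of step sizes doubles, and the factor two is optimal. Applications to Neumann and Signorini problems are given.

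**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive operator; sum; zero; implicit midpoint method; forward-backward splitting; strong convergence; variational inequality

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space and $J$ is its normalized duality mapping,
$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
We put $J_qx=\|x\|^{q-2}Jx$ for $q>1$. The norm is *uniformly Gâteaux differentiable* if, for each $y$, the limit $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists uniformly over unit vectors $x$. In that case $J$ is single-valued and norm-to-weak$^*$ uniformly continuous on bounded sets. If the limit is also uniform over unit vectors $y$, then $E$ is *uniformly smooth*. It is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$.

Our geometric hypothesis is the following.

**(E)** $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and its nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings.

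Every uniformly smooth space satisfies (E). According to the recent preprint [2], the fixed point property follows from reflexivity. Our proofs do not use that result.

An operator $A$ is called

1. *accretive* if, whenever $a\in Ax$ and $a'\in Ax'$, some $j\in J(x-x')$ satisfies $\langle a-a',j\rangle\ge0$;
2. *$c$-strongly accretive*, where $c>0$, if the right side can be replaced by $c\|x-x'\|^2$;
3. *$m$-accretive* if it is accretive and $J_r^A=(I+rA)^{-1}$ is defined on all of $E$ for every $r>0$;
4. *$\mu$-inversely strongly accretive* (of order $q$, in a smooth space) if it is single-valued and $\langle Ax-Ax',J_q(x-x')\rangle\ge\mu\|Ax-Ax'\|^q$.

A standard way to solve $0\in Ax+Bx$ is the forward-backward iteration $x_{n+1}=J_{r_n}^A(I-r_nB)x_n$. López, Martín-Márquez, Wang and Xu [3] proved strong convergence of its Halpern version,
$$x_{n+1}=\gamma_nu+(1-\gamma_n)J_{r_n}^A(I-r_nB)x_n,$$
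in uniformly convex and $q$-uniformly smooth spaces. Their step sizes vary freely in a compact subinterval of the admissible range. Aoyama and Toyoda [4] treated general strongly nonexpansive sequences; in their applications to variable resolvents, uniform convexity supplies the strong nonexpansiveness. Without uniform convexity, Suzuki [5] handled one fixed averaged mapping, and Qin, Cho and Wang [6] handled step sizes of bounded variation. For a resolvent iteration in Hilbert spaces, Sulaver [7] recently allowed $r_n\to0$ under the sharp condition $\gamma_n=o(r_n^2)$.

Wei and Shi [1] combined splitting with the implicit midpoint rule. Their algorithm is the case $\theta=\frac12$ of
$$\begin{cases}x_0\in E,\\ y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}^A(I-r_nB)\big((1-\theta)x_n+\theta y_n\big),\\ x_{n+1}=\gamma_n\eta f(x_n)+(I-\gamma_nT)y_n+e_n,\quad n\ge0.\end{cases}\tag{A}$$
We allow any fixed $\theta\in[0,\frac12]$, so that explicit splitting is included. Their main result [1, Theorem 10] gives strong convergence to the point $p_0\in Z:=(A+B)^{-1}0$ satisfying
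$$\langle(T-\eta f)p_0,J(p_0-z)\rangle\le0\quad\text{for all }z\in Z.\tag{1}$$
It makes three groups of assumptions.

- $E$ is uniformly convex and $q$-uniformly smooth, and $J$ is weakly sequentially continuous at zero.
- $B$ is $\mu$-inversely strongly accretive, $T$ is bounded, linear and strongly positive with coefficient $\bar\gamma$, and $f$ is a $k$-contraction with $2\eta k<\bar\gamma$.
- $\alpha_n\to0$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\sum\|e_n\|<\infty$ and $\varepsilon\le r_n\le(q\mu/K_q)^{1/(q-1)}$. Moreover, $\{\alpha_n\}$, $\{\gamma_n\}$ and $\{r_n\}$ have bounded variation.

The later extension to infinite families [8] also assumes uniform convexity.

Fix $\rho>0$. We call the data *admissible* if $A$ is $m$-accretive, $I-\rho B:E\to E$ is nonexpansive, $Z\neq\emptyset$, $T:E\to E$ is $L_T$-Lipschitz and $\bar\gamma$-strongly accretive, and $f:E\to E$ is $L_f$-Lipschitz, with $\eta>0$ and $\eta L_f<\bar\gamma$. Unless otherwise stated, $\alpha_n\in[0,1)$, $\gamma_n\in(0,1)$ and $r_n\in(0,\rho]$. Put
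$$\beta_n=1-\alpha_n,\quad\lambda_n=\theta\beta_n,\quad s_n=\frac{r_n}{1-\lambda_n},\quad h_n=\beta_ns_n,\quad\sigma_n=\beta_nr_n^2.$$
We shall use the conditions

**(H1)** $\sup\alpha_n<1$ or $\inf r_n>0$;

**(H2)** $\theta>0$ or $\sup\beta_nr_n<\rho$.

Condition (H2) is automatic for the midpoint rule.

For real $a_n$ and $b_n\ge0$, write $a_n\prec b_n$ if for each $\varepsilon>0$ there is $N$ such that
$$\sum_{k=m}^na_k\le\varepsilon\Big(1+\sum_{k=m}^nb_k\Big)\quad\text{for all }n\ge m\ge N.$$
This holds if $a_n=o(b_n)$ or $\sum|a_n|<\infty$. It is preserved by adding left sides and by multiplying either side by a positive constant. If $a_n\ge0$, then $a_n\prec a_n+b_n$ implies $a_n\prec b_n$.

This paper establishes the following.

(i) Under (E), (H1) and (H2), algorithm (A) converges strongly whenever $\sum\gamma_n=\infty$, $\gamma_n\prec\sigma_n$ and $\|e_n\|\prec\gamma_n$. Theorem 6 gives a more general condition, which also covers slowly varying parameters.

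(ii) Under (E) and (H2), if $\inf r_n>0$, these three conditions are necessary as well as sufficient for convergence on all admissible data (Theorem 7).

(iii) Under (H1) and (H2), the condition $\gamma_n\prec\sigma_n$ is exact among conditions on the order of magnitude of $\gamma_n$ (Theorem 8).

(iv) Under (H1) and (H2), the splitting steps satisfy a residual estimate of optimal order in every Banach space (Theorem 4).

(v) In Hilbert spaces, the midpoint rule converges for $\sup r_n<4\mu$ when $\sum\gamma_n=\infty$, $\gamma_n=o(\sigma_n)$ and $\|e_n\|\prec\gamma_n$. The bound in [1] is $2\mu$, and $4\mu$ cannot be increased (Theorem 9).

The main obstacle is that the mappings $J_r^A(I-rB)$ are not the resolvents of $A+B$, and without convexity they need not be strongly nonexpansive. Theorem 4 overcomes this. It extends, up to the constant, the Krasnosel'skiĭ–Mann estimates of Baillon and Bruck [9] and of Cominetti, Soto and Vaisman [10]. We borrow from them the idea of bounding all mutual distances through a recursion of random-walk type. The two-index inequality we start from is in the tradition of Kobayashi [11]; see also [12].

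We need three lemmas.

**Lemma 1** (see [1, Lemma 9], [6]) *If $E$ is $q$-uniformly smooth with constant $K_q$ and $B:E\to E$ is $\mu$-inversely strongly accretive, then $I-\rho B$ is nonexpansive for $\rho=(q\mu/K_q)^{1/(q-1)}$.*

**Lemma 2** (see [13, 14]) *Let $E$ satisfy (E), and let $M$ be $m$-accretive with $M^{-1}0\ne\emptyset$. For each $u\in E$, $J_t^Mu$ converges strongly to a point $Qu\in M^{-1}0$ as $t\to\infty$. The mapping $Q$ is nonexpansive, and $Qu$ is the only $v\in M^{-1}0$ such that $\langle u-v,J(z-v)\rangle\le0$ for all $z\in M^{-1}0$.*

**Lemma 3** *Let $b_n\in[0,1]$.*

*(a) If $\xi_n\ge0$, $\xi_{n+1}\le(1-b_n)\xi_n+a_n$ for large $n$, $\sum b_n=\infty$ and $a_n\prec b_n$, then $\xi_n\to0$.*

*(b) If complex numbers satisfy $\xi_{n+1}=(1-b_n)\xi_n+a_n$ and $\xi_n\to0$, then for each $\varepsilon>0$ we have $|\sum_{k=m}^na_k|\le\varepsilon(1+\sum_{k=m}^nb_k)$ for all large $m$ and all $n\ge m$.*

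*Proof* In (a), summation gives, for $n\ge m\ge N$,
$$\xi_{n+1}\le\xi_m+\varepsilon+\sum_{k=m}^nb_k(\varepsilon-\xi_k).$$
Since $\sum b_k=\infty$, some $N'\ge N$ has $\xi_{N'}\le2\varepsilon$. For $n\ge N'$, take the last $m\le n$ with $\xi_m\le2\varepsilon$. Then $\xi_{n+1}\le4\varepsilon$.

Part (b) follows from $\sum_{k=m}^na_k=\xi_{n+1}-\xi_m+\sum_{k=m}^nb_k\xi_k$. □

## 2 Strong convergence theorems

Replacing $A,B,r_n$ by $\rho A,\rho B,r_n/\rho$, we assume in this section that $\rho=1$. Then $S=I-B$ is nonexpansive, and so is $I-rB=(1-r)I+rS$ for $0<r\le1$. The mapping $W=J_1^AS$ is nonexpansive and $\operatorname{Fix}(W)=Z$.

Consider one step of (A), omitting the index. For $x\in E$, the contraction principle gives a unique $w$ with
$$w=J_r^A(I-rB)m,\qquad m=(1-\lambda)x+\lambda w.\tag{2}$$
Put $Ux=\alpha x+\beta w$. Since $m=(1-\theta)x+\theta Ux$, the equation for $y_n$ in (A) says exactly that $y_n=U_nx_n$. From
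$$\|w-w'\|\le(1-\lambda)\|x-x'\|+\lambda\|w-w'\|$$
we see that $x\mapsto w$ and $U$ are nonexpansive. Both fix every point of $Z$. Note also that $r\le s\le2r$.

We have $\alpha_j+\lambda_j\ge\theta$ and $\alpha_j+1-r_j\ge1-\beta_jr_j$. Hence (H1) and (H2) provide $\kappa\in(0,\frac14]$ such that
$$\inf_j\beta_j\ge\kappa\quad\text{or}\quad\inf_jr_j\ge4\kappa,\tag{3}$$
$$\alpha_j+\lambda_j+1-r_j\ge\kappa\quad\text{for all }j.\tag{4}$$

**Theorem 4** *Let $E$ be any Banach space. Let $A$ be $m$-accretive, let $I-B$ be nonexpansive, and let $z\in Z$. Assume (3) and (4), and let $x_{j+1}=U_jx_j$. Then, for $n\ge1$,*
$$\|x_n-Wx_n\|\le222\,\kappa^{-5/2}\,\|x_0-z\|\Big(\sum_{j<n}\sigma_j\Big)^{-1/2}.$$

*Proof* Fix $n$ and reset $\alpha_n=0$, $r_n=1$. This changes none of $x_0,\dots,x_n$ and preserves (3). We use (4) only for $j<n$.

Let $w_j,m_j$ be given by (2) with $x=x_j$. Any two of the points $x_j,w_j$ are at distance at most $D=2\|x_0-z\|$. Put
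$$g_j=\|x_j-w_j\|,\qquad V_j=\sum_{k<j}\sigma_k.$$

Step 1. For $j<i\le n$, set
$$b=(1-\lambda_i)(1-\lambda_j),\qquad c=s_i^{-1}-b,\qquad c'=s_j^{-1}-b.$$
Then $c,c'\ge0$, and we claim that
$$(c+c'+b)\|w_i-w_j\|\le c\|x_i-w_j\|+c'\|w_i-x_j\|+b\|x_i-x_j\|.\tag{5}$$

Put $d_i=(1-\lambda_i)(1-r_i)/r_i\geq 0$. By (2),
$$a_i:=d_i(x_i-w_i)+Sm_i-w_i\in Aw_i.$$
If $w_i\ne w_j$, choose a norm-one functional that norms $w_i-w_j$ and is nonnegative at $a_i-a_j$. Applying it to $a_i-a_j$ gives
$$(d_i+d_j+1)\|w_i-w_j\|\le d_i\|x_i-w_j\|+d_j\|w_i-x_j\|+\|m_i-m_j\|.$$
Now use
$$m_i-m_j=b(x_i-x_j)+(1-\lambda_i)\lambda_j(x_i-w_j)+\lambda_i(1-\lambda_j)(w_i-x_j)+\lambda_i\lambda_j(w_i-w_j).$$
Since $c=d_i+(1-\lambda_i)\lambda_j$ and $c'=d_j+\lambda_i(1-\lambda_j)$, we obtain (5).

Step 2. Put $\nu_j=\kappa s_j^2(\lambda_j+1-r_j)$, so that $0\le\nu_j<2$. Then
$$cs_i^2+c's_j^2\ge\nu_j/s_j,\tag{6}$$
$$c(\kappa-\beta_j)\le b\alpha_j(1-\kappa).\tag{7}$$

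Indeed, $cs_i=1-(1-\lambda_j)r_i\ge\lambda_j$ and $c's_j=1-(1-\lambda_i)r_j\ge\lambda_i+(1-r_j)/2$. Hence
$$cs_i^2+c's_j^2\ge\lambda_js_i+\lambda_is_j+s_j(1-r_j)/2.$$
By (3), either $\lambda_i\ge\kappa\lambda_j$ or $s_i\ge\kappa s_j$. This proves (6).

Inequality (7) is trivial if $\beta_j\ge\kappa$. Otherwise $r_i\ge4\kappa$. Its left side is then at most $(1-\lambda_i)/4$, while its right side is at least $(1-\lambda_i)(3/4)^3$.

Step 3. For $0\le l<N\le n$ and $G=\max_{l\le j\le N}g_j$, we claim that
$$g_N\le(1-\kappa)G+\frac{26D}{\kappa\sqrt{V_N-V_l}}.\tag{8}$$

Put
$$M_j=\sum_{k=j}^{N-1}\beta_k(\nu_k+\alpha_ks_k^2),\qquad R=\sqrt{M_l/8}.$$
By (4), $M_l\ge\kappa^2(V_N-V_l)$. It therefore suffices to prove $g_N\le(1-\kappa)G+9D/R$, and we may assume $R\ge2$.

Let $\psi(\tau)=2(1-e^{-(\tau+2)/R})$. This function is concave on $\mathbb R$, nonnegative for $\tau\ge-2$, and at least $1$ for $\tau\ge R-2$. Since $\psi''\le-1/(4R^2)$ on $(-\infty,R]$,
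$$\psi(\tau+\delta)\le\psi(\tau)+\psi'(\tau)\delta-\delta^2/M_l\qquad(\tau<R-2,\ \delta\le2).\tag{9}$$

Regard $x_j$ and $w_j$ as distinct symbols, even if they coincide as vectors. Give them the labels
$$t(x_j)=\sum_{k<j}h_k,\qquad t(w_j)=t(x_j)+s_j\qquad(l\le j\le N),$$
$$\chi(x_j)=\frac{M_j+2}{M_l}\quad(l\le j\le N),\qquad\chi(w_j)=\chi(x_j)-\frac{\nu_j}{M_l}\quad(l\le j<N).$$
Thus $\chi\ge0$, $\chi(x_l)\ge1$, and $t(x_{j+1})=\alpha_jt(x_j)+\beta_jt(w_j)$. Define
$$\tau(X,Y)=t(X)-t(Y),\qquad\mathcal E(X,Y)=\|X-Y\|-D\big[\psi(\tau(X,Y))+\chi(Y)\big].$$
We record four properties.

(a) $\mathcal E(x_{i+1},Y)\le\alpha_i\mathcal E(x_i,Y)+\beta_i\mathcal E(w_i,Y)$. This follows from the concavity of $\psi$.

(b) $\mathcal E(X,Y)\le0$ if $\tau(X,Y)\ge R-2$. Also $\mathcal E(w_i,x_l)\le0$ for $i\ge l$.

(c) If $\tau(X,x_{j+1})<R-2$, then $\mathcal E(X,x_{j+1})\le\alpha_j\mathcal E(X,x_j)+\beta_j\mathcal E(X,w_j)$.

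To see this, note that the increments of $\tau$ are $\beta_js_j$ and $-\alpha_js_j$. With weights $\alpha_j,\beta_j$, they have mean zero and second moment $\alpha_j\beta_js_j^2$. Apply (9) and the identity
$$\alpha_j\chi(x_j)+\beta_j\chi(w_j)=\chi(x_{j+1})+\alpha_j\beta_js_j^2/M_l.$$

(d) If $j<i$ and $\tau(w_i,w_j)<R-2$, then
$$(c+c'+b)\mathcal E(w_i,w_j)\le c\,\mathcal E(x_i,w_j)+c'\mathcal E(w_i,x_j)+b\,\mathcal E(x_i,x_j).$$

Here the increments of $\tau$ are $-s_i$, $s_j$ and $s_j-s_i$. Their sum with weights $c,c',b$ is $-(c+b)s_i+(c'+b)s_j=0$. By (9), the weighted sum of the $\psi$ terms decreases by at least $(cs_i^2+c's_j^2)/M_l$. The weighted sum of the $\chi$ terms increases by $\nu_j/(s_jM_l)$. So (5) and (6) give (d).

Put $H=(1-\kappa)G$. We show that, for $l\le i\le N$,
$$\mathcal E(w_i,Y)\le H\quad\text{for }Y=x_l,w_l,x_{l+1},\dots,w_{i-1},x_i.$$
We use induction on $i$ and, for fixed $i$, induction along this list. Properties (b) and (c) settle every $Y$ of the form $x_j$.

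Let $Y=w_j$ with $j<i$. By (b), we may assume that (d) applies. Put $\pi=\alpha_{j+1}\cdots\alpha_{i-1}$, with $\pi=1$ if $i=j+1$. Since $\tau(x_{j+1},w_j)\ge-2$, we have $\mathcal E(x_{j+1},w_j)\le\alpha_jG$. Also $\mathcal E(x_j,x_j)\le0$. Repeated use of (a) and the induction hypothesis gives
$$\mathcal E(x_i,w_j)\le(1-\pi)H+\pi\alpha_jG=H+\pi(\kappa-\beta_j)G,$$
$$\mathcal E(x_i,x_j)\le(1-\pi\alpha_j)H=H-\pi\alpha_j(1-\kappa)G.$$
Moreover, $\mathcal E(w_i,x_j)\le H$ by the inner induction. Substituting in (d) and using (7), we get $\mathcal E(w_i,w_j)\le H$. This completes the induction.

In particular,
$$g_N\le H+D\big(\psi(s_N)+2/M_l\big)\le H+9D/R,$$
which proves (8).

Step 4. Let $K=\max_{j\le n}\sqrt{V_j}\,g_j$, attained at $j=N$. If $V_N<2/\kappa$, then $K\le D\sqrt{2/\kappa}$.

Otherwise, let $l$ be the least index with $V_l\ge(1-\kappa)V_N$. Since $\sigma_j\le1$, we have $V_N-V_l\ge\kappa V_N/2$. Also $G\le K/\sqrt{V_l}$. Hence (8) yields
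$$K\le\sqrt{1-\kappa}\,K+37\kappa^{-3/2}D.$$
In both cases $K\le74\kappa^{-5/2}D$.

Finally, $w_n=Wm_n$, so $\|x_n-Wx_n\|\le g_n+\|m_n-x_n\|\le\frac32g_n$. The estimate follows. □

Now let $E$ satisfy (E). The operator $B$ is accretive and Lipschitz, so $A+B$ is accretive. For small $t$, the equation $w=J_t^A(x-tBw)$ is solvable by the contraction principle. Hence $A+B$ is $m$-accretive. Let $Q:E\to Z$ be the mapping given by Lemma 2.

**Lemma 5** *Let $E$ satisfy (E), and let $A,B$ be as in Theorem 4, with $Z\neq\emptyset$. Fix $u\in E$, and put $p=Qu$ and $\Lambda(x)=\langle u-p,J(x-p)\rangle$. For each bounded set $C\subset E$ and each $\varepsilon>0$, there are $\delta>0$ and a function $\Phi\ge0$, Lipschitz on bounded sets, with the following properties. For all $x\in C$ and all $\theta\in[0,\frac12]$, $\alpha\in[0,1)$, $r\in(0,1]$,*
$$h\big(\Lambda(Ux)-\varepsilon\big)\le\Phi(x)-\Phi(Ux),\tag{10}$$
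$$\|x-Wx\|\le\delta\ \Longrightarrow\ \Lambda(x)\le2\varepsilon.\tag{11}$$

*Proof* For $t>0$, put $z=J_{1/t}^{A+B}u$ and $d=t(u-z)$. Then $d-Bz\in Az$. Write $\varphi=\frac12\|\cdot\|^2$ and $y=Ux$. The accretivity of $A$ and (2) give
$$\begin{aligned}r\langle d,J(w-z)\rangle&\le\|m-z\|\|w-z\|-\|w-z\|^2\\&\le\varphi(m-z)-\varphi(w-z)\le(1-\lambda)\big[\varphi(x-z)-\varphi(w-z)\big].\end{aligned}$$
Set $o_t=\langle u-z,J(w-z+sd)-J(w-z)\rangle$. Since $J$ is the derivative of the convex function $\varphi$,
$$\varphi(w-z+sd)\le\varphi(w-z)+s\langle d,J(w-z+sd)\rangle\le\varphi(x-z)+st\,o_t.$$
Now $y-z+hd=\alpha(x-z)+\beta(w-z+sd)$. Therefore
$$\varphi(y-z)+ht\langle u-z,J(y-z)\rangle\le\varphi(y-z+hd)\le\varphi(x-z)+ht\,o_t.$$

As $t\to0$, we have $z\to p$ and $d\to0$. The points $w$ and $y$ remain in a bounded set independent of the parameters. By the uniform continuity of $J$, both $o_t$ and $\langle u-z,J(y-z)\rangle-\Lambda(y)$ tend to zero, uniformly in $x\in C$ and in the parameters. So (10) holds with $\Phi=\varphi(\cdot-z)/t$ for small $t$.

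For $\theta=\alpha=0$ and $r=1$, inequality (10) reads $\Lambda(Wx)\le\varepsilon+\Phi(x)-\Phi(Wx)$. Since $\Lambda$ and $\Phi$ are uniformly continuous on bounded sets, (11) follows. □

Put $\bar\sigma_n=\sigma_n$ if (H1) and (H2) hold, and $\bar\sigma_n=0$ otherwise.

**Theorem 6** *Let $E$ satisfy (E), let the data be admissible, and let $\{x_n\}$ be generated by (A). Suppose that*

*(i) $\sum\gamma_n=\infty$;*

*(ii) there are $\omega_n\ge0$ with $\omega_n\to0$ such that*
$$\Delta_n:=|\gamma_n-\omega_nh_n|+|\omega_{n+1}-\omega_n|\prec\gamma_n+\bar\sigma_n;$$

*(iii) $\|e_n\|\prec\gamma_n$.*

*Then $\{x_n\}$ converges strongly to the unique solution $p_0\in Z$ of (1). Under (H1) and (H2), condition (ii) holds in particular if $\gamma_n\prec\sigma_n$.*

*Proof* The last assertion follows by taking $\omega_n=0$. Note that (ii) implies $\Delta_n\to0$, and hence $\gamma_n\to0$.

Step 1. Inequality (1) has a unique solution.

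The operator $F=T-\eta f$ is Lipschitz, with constant $L$ say, and $c$-strongly accretive with $c=\bar\gamma-\eta L_f$. This gives uniqueness.

For $0<\tau\le1/(2L)$, the mapping $I+\tau F$ is bijective and its inverse is a contraction. Let $q_\tau$ be the fixed point of $(I+\tau F)^{-1}Q$, and put $p_\tau=Qq_\tau=q_\tau+\tau Fq_\tau$. Lemma 2 gives $\langle Fq_\tau,J(p_\tau-z)\rangle\le0$ for $z\in Z$. Also
$$\|Fp_\tau-Fq_\tau\|\le L\tau\|Fq_\tau\|\le2L\tau\|Fp_\tau\|.$$
Thus
$$\langle Fp_\tau,J(p_\tau-z)\rangle\le2L\tau\|Fp_\tau\|\|p_\tau-z\|.\tag{12}$$
For fixed $z$, strong accretivity gives $c\|p_\tau-z\|\le\|Fz\|+2L\tau(\|Fz\|+L\|p_\tau-z\|)$. So $p_\tau$ is bounded for small $\tau$. Adding two instances of (12) gives $\|p_\tau-p_{\tau'}\|=O(\tau+\tau')$. The limit $p_0$ lies in the closed set $Z$ and solves (1).

Put $u=p_0-Fp_0$. By Lemma 2, $Qu=p_0$. Following the reduction of viscosity methods to Halpern's method in [15], define
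$$v_0=u,\qquad\hat y_n=U_nv_n,\qquad v_{n+1}=\gamma_nu+(1-\gamma_n)\hat y_n.$$
These points lie in the closed ball $C$ with center $p_0$ and radius $R_0=\|u-p_0\|$. Fix $\varepsilon>0$, and take $\Lambda,\Phi,\delta$ from Lemma 5.

Step 2. There is a constant $C_1$ such that, for all $m\le n$,
$$\sum_{k=m}^n\gamma_k\big(\Lambda(\hat y_k)-\varepsilon\big)\le C_1\Big(\omega_m+\sum_{k=m}^n(\Delta_k+\omega_k\gamma_k)\Big).\tag{13}$$

Replacing $\gamma_k$ by $\omega_kh_k$ on the left costs $O(\Delta_k)$ per term. By (10) and $\|v_{k+1}-\hat y_k\|\le2R_0\gamma_k$, the resulting term is at most
$$\omega_k\big(\Phi(v_k)-\Phi(v_{k+1})\big)+O(\omega_k\gamma_k).$$
Summation by parts gives (13).

Step 3. $\gamma_n\Lambda(\hat y_n)\prec\gamma_n$.

Choose $c_0\in(0,1]$ with $4R_0c_0\le\delta/2$, and choose $L_0\ge2$. If (H1) and (H2) hold, take $L_0$ so large that
$$222\kappa^{-5/2}R_0(L_0-1)^{-1/2}\le\delta/2.$$
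Partition the nonnegative integers into consecutive finite intervals $I_0,I_1,\dots$ such that
$$L_0\le\sum_{k\in I_j}(\gamma_k+\bar\sigma_k)\le L_0+2,$$
and put $\Gamma_j=\sum_{k\in I_j}\gamma_k$. By (ii) and (13), for all large $j$,
$$\sum_{k\in I}\gamma_k\Lambda(\hat y_k)\le\varepsilon\sum_{k\in I}\gamma_k+\varepsilon c_0\quad\text{for every interval }I\subset I_j.\tag{14}$$
We claim that, for all large $j$,
$$\sum_{k\in I_j}\gamma_k\Lambda(\hat y_k)\le2\varepsilon\Gamma_j+\varepsilon\Gamma_{j-1}.\tag{15}$$
If $\Gamma_{j-1}+\Gamma_j>c_0$, this follows from (14).

Otherwise $\sum_{k\in I_{j-1}}\bar\sigma_k\ge L_0-1>0$, so (H1) and (H2) hold. Let $m=\min I_{j-1}$, and define $v'_m=v_m$ and $v'_{k+1}=U_kv'_k$. For $k\in I_j$, nonexpansiveness gives $\|\hat y_k-v'_{k+1}\|\le2R_0c_0$. Theorem 4 gives $\|v'_{k+1}-Wv'_{k+1}\|\le\delta/2$. Hence $\|\hat y_k-W\hat y_k\|\le\delta$, and $\Lambda(\hat y_k)\le2\varepsilon$ by (11). Again (15) holds.

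Any interval $[m,n]$ consists of consecutive complete blocks and at most two partial ones. For large $m$, apply (14) to the partial blocks and to the first complete block, and (15) to the others. This gives
$$\sum_{k=m}^n\gamma_k\Lambda(\hat y_k)\le3\varepsilon\Big(1+\sum_{k=m}^n\gamma_k\Big).$$
Since $\varepsilon$ was arbitrary, Step 3 is proved.

Step 4. $v_n\to p_0$.

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ gives
$$\|v_{n+1}-p_0\|^2\le(1-\gamma_n)\|\hat y_n-p_0\|^2+2\gamma_n\Lambda(v_{n+1}).\tag{16}$$
Here $\|\hat y_n-p_0\|\le\|v_n-p_0\|$ and $\Lambda(v_{n+1})-\Lambda(\hat y_n)\to0$. Apply Step 3 and Lemma 3(a).

Step 5. $x_n\to p_0$.

Put $d_n=\|x_n-v_n\|$, so that $\|y_n-\hat y_n\|\le d_n$. We have
$$(I+\gamma_nT)x_{n+1}=y_n+\gamma_n\eta f(x_n)+\gamma_n(Tx_{n+1}-Ty_n)+e_n,$$
$$(I+\gamma_nT)v_{n+1}=\hat y_n+\gamma_n\eta f(v_n)+\gamma_n\big[u-\hat y_n+Tv_{n+1}-\eta f(v_n)\big].$$
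The bracket tends to $u-p_0+Fp_0=0$. Also, for some constant $C_2$,
$$\|x_{n+1}-y_n\|\le C_2\gamma_n(1+d_n)+\|e_n\|.$$
Subtracting the two identities and using the strong accretivity of $T$, we get
$$(1+\bar\gamma\gamma_n)d_{n+1}\le(1+\eta L_f\gamma_n+C_2L_T\gamma_n^2)d_n+(1+L_T)\|e_n\|+o(\gamma_n).$$
Hence, for large $n$,
$$d_{n+1}\le(1-c\gamma_n/2)d_n+(1+L_T)\|e_n\|+o(\gamma_n).$$
Lemma 3(a) gives $d_n\to0$. □

**Remark** By Lemma 1, Theorem 6 contains [1, Theorem 10]. Indeed, under the assumptions there, (H1) and (H2) hold and $\inf\sigma_n>0$, so $\gamma_n\to0$ implies $\gamma_n\prec\sigma_n$. The case $\theta=\alpha_n=0$, $T=I$, $\eta f\equiv u$ removes uniform convexity from the Halpern forward-backward method of [3].

**Theorem 7** *Let $E\ne\{0\}$ satisfy (E), and let $\varepsilon_n\ge0$. Assume one of the following:*

*(a) $\inf r_n>0$ and (H2) holds;*

*(b) $\{\gamma_n/h_n\}$ has bounded variation.*

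*Then (A) converges strongly to $p_0$ for all admissible data, all $x_0$ and all errors with $\|e_n\|\le\varepsilon_n$ if and only if*
$$\sum\gamma_n=\infty,\qquad\gamma_n\prec h_n,\qquad\varepsilon_n\prec\gamma_n.\tag{17}$$
*In case (a), the middle condition is equivalent to $\gamma_n\prec1-\alpha_n$, and also to $\gamma_n\prec\sigma_n$.*

*Proof* Suppose that (17) holds. In case (a), the sequences $h_n$, $\sigma_n$ and $\beta_n$ are comparable, and Theorem 6 applies with $\omega_n=0$.

In case (b), put $\omega_n=\gamma_n/h_n$. This sequence converges. A positive limit would give $\gamma_n\prec\gamma_n$, which contradicts $\sum\gamma_n=\infty$. So $\omega_n\to0$ and $\sum\Delta_n<\infty$, and Theorem 6 applies.

For the converse, fix a unit vector $v$, and take $T=I$ and $\eta=1$. If $A=B=f=0$, then $p_0=0$ and $x_{n+1}=(1-\gamma_n)x_n+e_n$. The choice $x_0=v$, $e_n=0$ forces $\sum\gamma_n=\infty$. The choice $x_0=0$, $e_n=\varepsilon_nv$ forces $\varepsilon_n\prec\gamma_n$, by Lemma 3(b).

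Finally, take $A=I$, $B=0$, $f\equiv v$ and $x_0=e_n=0$. Then $Z=\{0\}$ and $x_n=\xi_nv$, where
$$\xi_{n+1}=\gamma_n+(1-\gamma_n)\Big(1-\frac{h_n}{1+s_n}\Big)\xi_n.$$
Lemma 3(b) gives $\gamma_n\prec\gamma_n+h_n$, and hence $\gamma_n\prec h_n$. □

The next theorem uses a planar rotation, as does the sharpness example in [7].

**Theorem 8** *Assume (H1) and (H2), let $e_n=0$, and let $g_n\in(0,1)$. The following statements are equivalent.*

*(a) Algorithm (A) converges strongly to $p_0$ in every space satisfying (E), for all admissible data, all $x_0$ and all choices $\gamma_n\in[g_n/2,g_n]$.*

*(b) Statement (a) holds in the Euclidean plane.*

*(c) $\sum g_n=\infty$ and $g_n\prec\sigma_n$.*

*Proof* Theorem 6 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). Then $\sum g_n=\infty$, as in the proof of Theorem 7. Identify the plane with $\mathbb C$, and take $Ax=\mathrm ix$, $B=0$, $T=I$ and $\eta f\equiv1$. Then $p_0=0$ and
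$$x_{n+1}=\gamma_n+(1-\gamma_n)\zeta_nx_n,\qquad\zeta_n=\frac{1+\mathrm i\alpha_ns_n}{1+\mathrm is_n},\qquad0\le1-|\zeta_n|^2\le8\sigma_n.$$
Put $\pi_n=\prod_{k\le n}|\zeta_k|/\zeta_k$ and $\pi_{-1}=1$. These numbers do not depend on $\{\gamma_n\}$. The sequence $\xi_n=\pi_{n-1}x_n$ tends to zero and satisfies
$$\xi_{n+1}=(1-\gamma_n)|\zeta_n|\xi_n+\gamma_n\pi_n.$$
By Lemma 3(b), for each $\varepsilon>0$, all large $m$ and all $n\ge m$,
$$\Big|\sum_{k=m}^n\gamma_k\pi_k\Big|\le\varepsilon\Big(1+\sum_{k=m}^n(g_k+8\sigma_k)\Big).$$
Apply this to the three permitted choices
$$\gamma_k=\tfrac34g_k,\qquad\gamma_k=\tfrac14(3+\operatorname{Re}\pi_k)g_k,\qquad\gamma_k=\tfrac14(3+\operatorname{Im}\pi_k)g_k.$$
Denote the corresponding sums $\sum_{k=m}^n\gamma_k\pi_k$ by $\Sigma_0,\Sigma_1,\Sigma_2$. Then
$$\operatorname{Re}(\Sigma_1-\Sigma_0)+\operatorname{Im}(\Sigma_2-\Sigma_0)=\tfrac14\sum_{k=m}^ng_k.$$
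Hence $g_n\prec g_n+\sigma_n$, and so $g_n\prec\sigma_n$. □

**Remark** For the midpoint rule with $\alpha_n=0$ and $a,b\geq0$, all sequences $r_n\asymp n^{-a}$ and $\gamma_n\asymp n^{-b}$ give convergence exactly when $2a<b\le1$. If $\gamma_n/h_n$ is also monotone, Theorem 7 gives the larger range $a<b\le1$.

The order in Theorem 4 is optimal as well. For $V_n\ge1$, take $B=0$ and $Ax=\mathrm ix/(4\sqrt{V_n})$ on $\mathbb C$. The same computation gives $|x_n|^2\ge|x_0|^2/2$. Thus $|x_n-Wx_n|$ is at least a constant multiple of $|x_0|/\sqrt{V_n}$.

In Hilbert spaces, explicit splitting tolerates step sizes up to $4\mu$ if it is suitably under-relaxed; see [16]. The midpoint rule reaches this bound for arbitrary $\alpha_n$.

**Theorem 9** *Let $E$ be a Hilbert space, let $\theta=\frac12$, and let the data be admissible with $\rho=2\mu$. (For $B$, this means that it is $\mu$-inversely strongly accretive of order two.) Replace the bound $r_n\le\rho$ by $\sup r_n<4\mu$. If*
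$$\sum\gamma_n=\infty,\qquad\gamma_n=o(\sigma_n),\qquad\|e_n\|\prec\gamma_n,$$
*then (A) is well defined and converges strongly to $p_0$.*

*For each constant step size $r>4\mu$, there are admissible data in the plane for which (A), with $\alpha_n=0$, $e_n=0$ and $x_0\ne0$, is unbounded whenever $\gamma_n\to0$.*

*Proof* We normalize $\mu=\frac12$.

Step 1. Equation (2) is equivalent to
$$x-w\in s\big[Aw+B((1-\lambda)x+\lambda w)\big].$$
The second summand is monotone and Lipschitz in $w$, so the bracket is a maximal monotone operator. Thus $w$ exists and is unique.

Take two inputs $x,x'$, and put $d=(x-w)-(x'-w')$ and $b=Bm-Bm'$. Since $m-m'=w-w'+(1-\lambda)d$,
$$\langle d,w-w'\rangle\ge s\langle b,w-w'\rangle\ge\tfrac s2\|b\|^2-r\|b\|\|d\|\ge-\tfrac12r(1-\lambda)\|d\|^2.$$
We have $Ux-Ux'=x-x'-\beta d$ and $2(1-\lambda)=2-\beta$. It follows that
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\beta(2-\beta)(1-r/2)\|d\|^2.\tag{18}$$
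So $U$ is nonexpansive for $r<2$, and it fixes $Z$.

Step 2. Define $p_0,u,v_n,\hat y_n$ as in the proof of Theorem 6. Let $w_n,m_n$ correspond to $v_n$ in (2), and put $q_n=(v_n-w_n)/s_n$. By (18), with $c_1=1-\sup r_n/2>0$,
$$\|\hat y_n-p_0\|^2\le\|v_n-p_0\|^2-c_1\sigma_n\|q_n\|^2.$$
Since $q_n-Bm_n\in Aw_n$ and $B$ is $2$-Lipschitz,
$$\|w_n-Ww_n\|\le\|q_n\|+2\|m_n-w_n\|\le5\|q_n\|.$$
Also $\|\hat y_n-w_n\|\le4\|q_n\|$, so $\|\hat y_n-W\hat y_n\|\le13\|q_n\|$.

By (11) and boundedness, each $\varepsilon>0$ has a constant $C_\varepsilon$ with $\Lambda(\hat y_n)\le2\varepsilon+C_\varepsilon\|q_n\|^2$. Since $\gamma_n=o(\sigma_n)$, inequality (16) gives
$$\|v_{n+1}-p_0\|^2\le(1-\gamma_n)\|v_n-p_0\|^2+5\varepsilon\gamma_n$$
for large $n$. Hence $v_n\to p_0$. Step 5 of Theorem 6 now applies unchanged.

Step 3. Let $r>2$, and choose $a\in(0,2)$ with $r(2-a)>4$. On $\mathbb C$, put
$$b=a+\mathrm i\sqrt{a(2-a)},\qquad Bx=bx,\qquad Ax=-\tfrac{\mathrm i}2(\operatorname{Im}b)x,\qquad T=I,\qquad f=0.$$
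These data are admissible, because $|1-b|=1$. For $\alpha_n=0$ we get $y_n=\zeta x_n$, where $\zeta=(1-rb)/(1+ra)$. Moreover,
$$|1-rb|^2-(1+ra)^2=ra\big(r(2-a)-4\big)>0.$$
Thus $|\zeta|>1$, and $x_{n+1}=(1-\gamma_n)\zeta x_n$ is unbounded. □

**Remark** Some cases remain unsettled. For an individual irregular schedule with $\inf r_n=0$, we do not claim that condition (ii) of Theorem 6 is necessary. If (H1) fails, Theorem 6 is proved only with $\bar\sigma_n=0$. We also leave open the endpoint $r_n=4\mu$, and whether the bound $\rho$ can be enlarged outside Hilbert spaces.

## 3 Applications

We apply the results to one family of boundary value problems, first in $L^p$ and then in $L^\infty$.

**Example 1** Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $m\ge2$ and $2\le p<\infty$. Consider
$$\begin{cases}-\operatorname{div}(|\nabla v|^{m-2}\nabla v)+g(x,v)=h&\text{in }\Omega,\\-|\nabla v|^{m-2}\partial_\nu v\in\partial j(v)&\text{on }\Gamma.\end{cases}\tag{B}$$
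Here $h\in L^p(\Omega)$, and $j:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous with $j(0)=0$. The function $g$ is measurable in $x$, nondecreasing and $\ell$-Lipschitz in its second variable, and $g(x,0)=0$. The choice $j=0$ gives the Neumann condition, and the indicator function of $[0,\infty)$ gives the Signorini condition.

On $L^2(\Omega)$ define
$$\Psi(v)=\frac1m\int_\Omega|\nabla v|^m\,dx+\int_\Gamma j(v)\,d\Gamma,$$
with $\Psi=+\infty$ outside $W^{1,m}(\Omega)$. This functional is proper, convex and lower semicontinuous. Pointwise convexity gives
$$\Psi\big(v-P(v-v')\big)+\Psi\big(v'+P(v-v')\big)\le\Psi(v)+\Psi(v')$$
for smooth $P$ with $P(0)=0$ and $0\le P'\le1$. By [17], $\partial\Psi$ is therefore completely accretive. In particular, its resolvents are nonexpansive for every $L^p$ norm, including $p=\infty$. They fix $0$, so the part $A$ of $\partial\Psi$ in $L^p(\Omega)$ is $m$-accretive.

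Put $Bv=g(\cdot,v)-h$. The scalar function $t\mapsto t-(2/\ell)g(x,t)$ is $1$-Lipschitz, so $I-(2/\ell)B$ is nonexpansive. By a solution of (B) we mean a zero of $A+B$ in $L^p(\Omega)$, and we assume that one exists.

Let $T,f,\eta$ be admissible on $L^p(\Omega)$. Take $\theta=\frac12$, $\sup\alpha_n<1$ and arbitrary $r_n\in(0,2/\ell]$. Suppose that
$$\sum\gamma_n=\infty,\qquad\gamma_n=o(r_n^2),\qquad\sum\|e_n\|_p<\infty.$$
By Theorem 6, algorithm (A) converges in $L^p(\Omega)$ to the solution of (B) selected by (1).

For $p>2$, the operator hypothesis of [1, 3] can fail here. Let $g(x,t)=t^+$ and $v=1_\omega-K1_{\Omega\setminus\omega}$, where $0<|\omega|<|\Omega|$. Then $Bv-B0=1_\omega$, whereas for $1<q\le2$,
$$\langle Bv-B0,J_qv\rangle=|\omega|\,\|v\|_p^{q-p}\to0\quad\text{as }K\to\infty.$$
So $B$ is not inversely strongly accretive of any order $q$ for which $L^p$ is $q$-uniformly smooth.

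**Example 2** Suppose that $h\in L^\infty(\Omega)$ and that (B) has a bounded solution $z$. The same operators satisfy the hypotheses of Theorem 4, after rescaling, in $L^\infty(\Omega)$. This space is neither smooth nor strictly convex.

Starting from $v_0\in L^\infty(\Omega)$, with arbitrary $r_n\in(0,2/\ell]$, consider
$$v_{n+1}=J_{r_n}^A(I-r_nB)\Big(\frac{v_n+v_{n+1}}2\Big).$$
Conditions (3) and (4) hold with $\kappa=\frac14$. Hence, with $\rho=2/\ell$ and an absolute constant $C$,
$$\big\|v_n-J_\rho^A(I-\rho B)v_n\big\|_\infty\le\frac{C\rho\,\|v_0-z\|_\infty}{\big(\sum_{k<n}r_k^2\big)^{1/2}}.$$
The residual therefore tends to zero uniformly on $\Omega$ whenever $\sum r_n^2=\infty$.
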